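# Choose Your Seeds Together: Optimal Tradeoffs between Independent and Coordinated Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data is collected over many time periods or locations, each of these *instances* is sampled separately. The samples are usually either independent, which suits sums across instances, or coordinated, which suits queries such as the distinct count. Over $r$ instances, coordination can multiply the variance of a sum by $r$, while independence makes the variance of unbiased distinct counts exponential in $r$.

We ask how much of this conflict remains when the joint distribution of the samples is chosen optimally. We construct a weighted sampling scheme in which sums have exactly the variance they have under independence, and the maximum, like every other quantile, has relative variance $O(1/p^2+r/p)$ at every inclusion probability $p$. For $p\le1/4$ we show that this is optimal for nonnegative unbiased estimators, and we determine the whole tradeoff between the two kinds of queries up to constant factors.

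Allowing negative estimates changes the answer. For fixed $p<1/2$, the optimal per-key variance of the distinct count becomes $\Theta(r^{(1-2p)/(1-p)}/\log r)$. Finally, we show that serving all windows of an unbounded sequence of instances with nonnegative estimates costs a factor $\Theta(\log(1/p))$.

## 1. INTRODUCTION

Logs and measurements often assign values to the same keys again and again: once per day, per router, or per server. Each such instance is reduced to a sample without looking at the others. The only link between the samples is the random *seeds* that drive them, which are obtained by hashing the key.

Cohen and Kaplan [7] studied unbiased estimation in this setting. They distinguish *decomposable* queries, such as the total traffic over a month, from *multi-instance* queries, such as the number of distinct addresses in that month. They point out [7, Section 7.2] that the two pull in opposite directions. A seed shared by all instances helps multi-instance queries. Independent seeds let the errors of a decomposable query average out, and they spread the burden of being sampled more evenly over the keys.

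That work and its successors [8, 6] fix one of these two joint distributions and optimize the estimator. The model of [7], however, permits any joint distribution of the seeds. This suggests a question that, to our knowledge, has not been posed: *if decomposable queries must be as accurate as under independent sampling, or within a factor $\kappa$ of that, how accurate can multi-instance queries be?*

A small example shows that much can be gained. Take $r=30$ binary instances sampled at rate $p=1/128$, and estimate the OR of the entries of a key. With independent seeds, every unbiased estimator has variance above $10^{45}$ on some data (Lemma 2.1). Now label the instances by distinct elements $x_i$ of the field of order 128, hash the key to two field elements $a,b$, and inspect instance $i$ when $a+bx_i=0$. The inspections are pairwise independent, so the variance of sums is unchanged. But all 30 entries are inspected when $a=b=0$, and the Horvitz–Thompson (HT) estimator [12] has variance below $128^2$.

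**Contribution:** We answer the question up to constant factors. The table gives the smallest possible worst-case second moment of an unbiased estimator of OR, where $\alpha=(1-2p)/(1-p)$ and $k$ is fixed. In the last three rows the minimum is over both the seed distribution and the estimator.

| Seeds | Nonnegative, uniformly in $p\le 1/4$ | Signed, fixed $p<1/2$ |
|---|---|---|
| independent | $\ge (4p(1-p))^{-r}-1$ | $\ge (4p(1-p))^{-r}-1$ |
| pairwise independent | $\Theta(1/p^2+r/p)$ | $\Theta(r^{\alpha}/\log r)$ |
| $k$-wise independent | $\Theta\big((1+rp)^{\lfloor k/2\rfloor}/p^k\big)$ | $\Theta(r^{\alpha\lfloor k/2\rfloor}/\log r)$ |
| sums lose a factor $\kappa\in[2,r]$ | $\Theta(r/(\kappa p))$ | $\Theta\big((r/\kappa)^{\alpha}/\log(2r/\kappa)\big)$ |

The nonnegative bounds in the last three rows hold for every quantile. In each row they are attained by one seed distribution at all rates simultaneously. This is what weighted sampling requires, since the relevant rate depends on values held by other instances.

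A shared seed gives second moment $1/p$. The last row therefore says that the loss on sums, relative to independence, times the loss on quantiles, relative to coordination, is $\Theta(r)$. The upper bound $O(r/\kappa)$ on the second loss holds for *every* function and every shared-seed estimator.

The results also measure the worst-case value of partial information, the theme of [7]. Once the seeds are chosen well, no nonnegative estimator improves on HT by more than a constant factor. A signed estimator improves on it by a power of $r$.

**Overview:** Section 2 sets up the model. Section 3 constructs the seed distributions, and Section 4 proves them optimal for nonnegative estimators. Section 5 treats signed estimators, and Section 6 treats windows of an unbounded sequence. These sections concern a single key. Section 7 passes to sums over keys.

## 2. JOINT SEED DISTRIBUTIONS

A key has a data vector $\mathbf v\in\mathbb R_{\ge0}^r$, $r\ge2$, and a random seed vector $\mathbf u$ whose entries are uniform on $[0,1]$. We call the joint distribution of the seeds a *design*. Entry $i$ is sampled when $u_i\le p(v_i)$, where $p(\cdot)$ is nondecreasing and is positive on positive values. Weight-oblivious sampling has constant $p(\cdot)$. Probability proportional to size (PPS) sampling has $p(x)=\min\{1,x/\tau\}$.

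### 2.1 Estimators

Seeds are *known* in the sense of [7]: an estimator sees the sampled entries and all the randomness $\omega$ that generated $\mathbf u$. All our estimators are unbiased on all data. We write $\ell^{\rm th}(\mathbf v)$ for the $\ell$th largest entry.

Our lower bounds use binary data at a rate $p=p(1)$, and we put $q=1-p$. They carry over to real data by restricting to $\{0,a\}^r$ with $p=p(a)$. Let
$$R=\{i: u_i\le p\}.$$
Identify a binary vector with its support $A\subseteq[r]$. Under both weighted and weight-oblivious sampling, the outcome is then equivalent to $(\omega,A\cap R)$. We write $\hat f(A)$ for the estimate on data $A$, so that
$$\hat f(A)=\hat f(A\cap R)\quad\text{for every }\omega. \tag{1}$$
The *cost* of $\hat f$ is $\max_A \mathsf E[\hat f(A)^2]$. For a Boolean function it is within 1 of the worst-case variance.

### 2.2 Protecting decomposable queries

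For fixed data, the estimate of a decomposable query has the form $\sum_i g_i(u_i)$. We consider two families of classes of designs, and attach a function $\lambda$ to each class.

- For $1\le\kappa\le r$, the class $\mathcal C_\kappa$ contains the designs that satisfy $\mathrm{VAR}[\sum_i g_i(u_i)]\le\kappa\sum_i\mathrm{VAR}[g_i(u_i)]$ for all square integrable $g_i$. We put
$$\rho=\frac{\kappa-1}{r-1},\qquad \lambda(t)=\rho t+\frac{t^2}{1+rt},\qquad k=2 .$$
- For $2\le k\le r$, the class $\mathcal I_k$ contains the $k$-wise independent designs. We put
$$\lambda(t)=\frac{t^k}{(1+rt)^{\lfloor k/2\rfloor}} .$$

Each class is closed under mixtures, and $\mathcal I_2\subseteq\mathcal C_1$. A design in $\mathcal I_k$ reproduces the first $k$ moments that decomposable estimates have under independence. It does the same for the number of times a key is sampled.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$ unless stated otherwise.

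### 2.3 Independent seeds

As a baseline, we check that no choice of estimator rescues fully independent seeds.

LEMMA 2.1. *With independent seeds and $p<1/2$, every unbiased estimator of OR has cost at least $(4pq)^{-r}-1$.*

PROOF. Let $\hat h=1-\hat f$, which is unbiased for $\prod_i(1-v_i)$. Averaging over $\omega$ given $R$ does not increase second moments. So we may regard $\hat h$ as a function on $\{0,1,*\}^r$, where $*$ marks an entry outside $R$.

Give the values $0,1$ of each entry the signed weights $\frac1{2p},1-\frac1{2p}$. These induce the weights $\nu=(\frac12,p-\frac12,q)$ on $(0,1,*)$, and unbiasedness gives $\sum\hat h\,\nu^{\otimes r}=(2p)^{-r}$. The probabilities $\frac1{2q},1-\frac1{2q}$ similarly induce $\mu=(\frac p{2q},\frac{p(q-p)}{2q},q)$. Since $\sum\nu^2/\mu=q/p$, Cauchy–Schwarz gives
$$\sum\hat h^2\mu^{\otimes r}\ge(2p)^{-2r}(p/q)^r=(4pq)^{-r}.$$
The left side is an average of $\mathsf E[\hat h(A)^2]$ over $A$, and $\mathsf E[\hat h(A)^2]\le1+\mathsf E[\hat f(A)^2]$. □

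## 3. ONE DESIGN FOR ALL SAMPLING RATES

For a design, let $F(t)=\mathrm{PR}[\max_i u_i\le t]$. Independent seeds have $F(t)=t^r$, and a shared seed has $F(t)=t$. We want $F$ to be large at all $t$ at once.

### 3.1 The construction

The following lemma lets us treat each dyadic rate separately.

LEMMA 3.1. *For each $m\ge3$, let $(X_i^{(m)})_i$ be $k$-wise independent bits of mean $2^{-m}$, over a common finite or countable index set. There are $k$-wise independent uniform seeds such that, for every set $W$ of indices and every $t\in(0,1]$,*
$$\mathrm{PR}[u_i\le t\ \ \forall i\in W]\ \ge\ \mathrm{PR}[X^{(m)}_i=1\ \ \forall i\in W],$$
*where $m$ is determined by $t/16<2^{-m}\le t/8$.*

PROOF. Draw the families independently for different $m$. Let $J_i$ be the largest $m$ with $X_i^{(m)}=1$, and let $J_i=2$ if there is none. Put $t_m=\mathrm{PR}[J_i\ge m]$. Then $t_2=1$, and $t_m\le2^{1-m}$ for $m\ge3$. In particular, $J_i$ is finite almost surely.

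Using fresh randomness for each $i$, draw $u_i$ uniformly from $(t_{J_i+1},t_{J_i}]$. Each interval is chosen with probability equal to its length, so $u_i$ is uniform on $[0,1]$. The bits belonging to any $k$ indices are mutually independent, and hence so are their seeds. Finally, $X_i^{(m)}=1$ implies $u_i\le t_m\le t$. □

THEOREM 3.1. *Each of the classes $\mathcal I_k$ and $\mathcal C_\kappa$ contains a design with $F(t)\ge c\lambda(t)$ for all $t\in(0,1]$.*

PROOF. Consider $\mathcal I_k$ first. The function $\lambda$ is increasing and $\lambda(t/16)\ge16^{-k}\lambda(t)$. By Lemma 3.1, it suffices to find, for each $t=2^{-m}\le1/8$, a family of $r$ bits of mean $t$ that are $k$-wise independent and are all 1 with probability at least $c\lambda(t)$.

For $k=2$ we use linear hashing [5]. Let $Q$ be the least power of two that is at least $\max\{r,1/t\}$. In the field of order $Q$, fix distinct elements $x_1,\dots,x_r$ and a set $H$ of size $tQ$. Draw $a,b$ independently and uniformly, and let $X_i=1$ when $a+bx_i\in H$. All bits are 1 when $b=0$ and $a\in H$. This has probability $t/Q\ge\lambda(t)/2$.

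For general $k$, let $M(n,k,t)$ be the largest probability that $n$ bits of mean $t$ that are $k$-wise independent are all 1. For even $k$, Peled, Yadin and Yehudayoff [14, Corollary 1.3] show that $M(n,k,t)\ge c(t/n)^{k/2}$ whenever $nt(1-t)\ge C$. For odd $k$, we have $M(n,k,t)=tM(n-1,k-1,t)$ [14, (1.1)]. Take $n=r+\lceil 2C/t\rceil$ and keep $r$ of the bits. They are all 1 with probability at least $c\,t^{\lceil k/2\rceil}n^{-\lfloor k/2\rfloor}\ge c\lambda(t)$.

For $\mathcal C_\kappa$, use a shared seed with probability $\rho$, and the design for $\mathcal I_2$ otherwise. The variance of $\sum_i g_i(u_i)$ is at most $\rho r+1-\rho=\kappa$ times the sum of the variances. Moreover, $F(t)\ge\rho t+(1-\rho)ct^2/(1+rt)$. This is at least a constant times $\lambda(t)$, because $t\ge t^2/(1+rt)$. □

### 3.2 Quantiles

Let $y$ be the $\ell$th largest sampled value, or 0 if fewer than $\ell$ entries are sampled. The HT estimate is $y/F(p(y))$ when $y>0$ and $\max_iu_i\le p(y)$, and is 0 otherwise.

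COROLLARY 3.1. *Under the design of Theorem 3.1, this estimator of $\ell^{\rm th}(\mathbf v)$ is nonnegative and unbiased. When $\ell^{\rm th}(\mathbf v)=a>0$, its second moment is at most $Ca^2/\lambda(p(a))$.*

PROOF. Let $a=\ell^{\rm th}(\mathbf v)$. Since $y\le a$, a positive estimate requires $a>0$ and $\max_iu_i\le p(a)$. On that event every entry of value at least $a$ is sampled, so $y=a$. The estimate is therefore $a/F(p(a))$ with probability $F(p(a))$, and 0 otherwise. □

### 3.3 Arbitrary functions

The same design can run any estimator developed for a shared seed, including those of [8, 6]. Let $\hat f(t,\mathbf v)$ be the value of such an estimator when the shared seed is $t$.

THEOREM 3.2. *Under the design of Theorem 3.1, every unbiased shared-seed estimator $\hat f$ yields an unbiased estimator $\tilde f$, nonnegative if $\hat f$ is, such that for all $\mathbf v$,*
$$\mathsf E[\tilde f^2\mid\mathbf v]\le C\int_0^1\hat f(t,\mathbf v)^2\,\frac{t}{\lambda(t)}\,dt .$$
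*The factor $t/\lambda(t)$ equals $r+1/t$ for $\mathcal I_2$. It is at most $2r/\kappa$ for $\mathcal C_\kappa$ with $\kappa\ge2$.*

PROOF. Let $G=c\lambda\le F$. Differentiating shows that $G'(t)\ge G(t)/t>0$. Since $F$ is continuous, $F(\max_iu_i)$ is uniform. When it is at most $G(1)$, define
$$U=G^{-1}\big(F(\max_iu_i)\big).$$
Then $U$ has sub-probability density $G'$ on $(0,1]$, and $U\ge\max_iu_i$ because $G\le F$. Every entry with $U\le p(v_i)$ has therefore been sampled, so we can compute $\hat f(U,\mathbf v)$.

Let $\tilde f=\hat f(U,\mathbf v)/G'(U)$ when $U$ is defined, and $\tilde f=0$ otherwise. Its mean is $\int_0^1\hat f\,dt$, and its second moment is $\int_0^1\hat f^2/G'\,dt$. □

## 4. NONNEGATIVE ESTIMATES: LOWER BOUND

An estimator that uses partial information need not wait for the event $R=[r]$, so an upper bound on $F$ does not bound its cost. We show that a nonnegative estimator must still rely on outcomes that reveal close to half of the entries. The argument is a quantitative relative of the impossibility proof for unknown seeds in [7, Theorem 6.1].

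LEMMA 4.1. *Suppose that, under some design, $\ell^{\rm th}$ has a nonnegative unbiased estimator of cost $M$. Then for every $s\in(0,1/2)$,*
$$\mathrm{PR}[\,|R|\ge sr\,]\ge(1/2-s)^2/M .$$

PROOF. On sets of size less than $\ell$, the estimate is nonnegative with mean 0, so it vanishes almost surely. By (1), if $|A|=\ell$ then almost surely $\hat f(A)=0$ unless $A\subseteq R$. For $|B|=\ell+1$ it follows that, almost surely,
$$\sum_{j\in B}\hat f(B\setminus\{j\})\,\mathbf 1[j\notin R]=\sum_{j\in B}\hat f(B)\,\mathbf 1[B\cap R=B\setminus\{j\}]\le\hat f(B).$$
Taking expectations and summing over $B$ gives
$$\sum_{|A|=\ell}\mathsf E\big[\hat f(A)(r-|R|)\big]\le\binom r{\ell+1}.$$

Let $Y$ be the average of $\hat f(A)$ over the sets of size $\ell$. Then $Y\ge0$, $\mathsf E[Y]=1$, $\mathsf E[Y^2]\le M$, and
$$\mathsf E[Y(r-|R|)]\le\frac{r-\ell}{\ell+1}\le\frac r2 .$$
Hence $\mathsf E[Y\,\mathbf 1[|R|<sr]]\le\frac1{2(1-s)}$, and so $\mathsf E[Y\,\mathbf 1[|R|\ge sr]]\ge\frac12-s$. Cauchy–Schwarz completes the proof. □

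The proof uses second moments only on data with exactly $\ell$ ones. For distinct counts, the hard keys are thus the ones that appear in a single instance.

LEMMA 4.2. *For every design in $\mathcal I_k$ or $\mathcal C_\kappa$, if $rp\ge1$ and $\delta>0$, then*
$$\mathrm{PR}[\,|R|\ge(p+\delta)r\,]\le C\lambda(p)\,\delta^{-k}.$$

PROOF. For $\mathcal C_\kappa$, Chebyshev's inequality gives the bound $\kappa p/(r\delta^2)$, and $\kappa p/r\le\rho p+p/r\le2\lambda(p)$.

For $\mathcal I_k$, let $D=|R|-rp$. In the expansion of $\mathsf E[D^j]$ for $j\le k$, only the terms in which every index appears at least twice survive. Each distinct index contributes a factor of absolute value at most $p$. Thus $|\mathsf E[D^j]|\le C(rp)^{\lfloor j/2\rfloor}$.

Apply Markov's inequality to $D^k$ if $k$ is even, and to $|R|D^{k-1}=D^k+rpD^{k-1}$ if $k$ is odd. In both cases the variable is nonnegative, has mean at most $C(rp)^{\lceil k/2\rceil}$, and is at least $(\delta r)^k$ on the event in question. Finally, $(rp)^{\lceil k/2\rceil}/r^k\le2^k\lambda(p)$. □

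THEOREM 4.1. *Let $p<1/2$ and $1\le\ell\le r$. Under every design in $\mathcal I_k$ or $\mathcal C_\kappa$, every nonnegative unbiased estimator of $\ell^{\rm th}$ has cost at least $c(1-2p)^{k+2}/\lambda(p)$.*

PROOF. Let $M$ be the cost. If $rp\ge1$, combine Lemmas 4.1 and 4.2 with $\delta=(1-2p)/4$ and $s=p+\delta=1/2-\delta$. This gives $\delta^2/M\le C\lambda(p)\delta^{-k}$.

Suppose that $rp<1$. Some set $K$ of $k$ indices has $\mathrm{PR}[K\subseteq R]\le2^k\lambda(p)$. For $\mathcal I_k$, any set will do. For $\mathcal C_\kappa$, the bound $\mathrm{VAR}[|R|]\le\kappa rpq$ implies that some pair is contained in $R$ with probability at most $p^2+\rho pq$.

Fix a set $B$ of size $\max\{0,\ell-k\}$ disjoint from $K$, and let
$$\Delta=\sum_{A\subseteq K}(-1)^{|A|}\hat f(A\cup B).$$
By unbiasedness, $|\mathsf E[\Delta]|=\binom{k-1}{\ell-|B|-1}\ge1$. By (1), the terms cancel in pairs unless $K\subseteq R$. Therefore
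$$1\le\mathsf E[\Delta^2]\,\mathrm{PR}[K\subseteq R]\le8^kM\lambda(p). \qquad\square$$

Corollary 3.1 is thus optimal in the worst case, up to a constant factor, for every quantile and every value $a$ with $p(a)\le1/4$. This holds even against a design tailored to that quantile and that value.

For $\mathcal C_\kappa$ we used only the inequality $\mathrm{VAR}[|R|]\le\kappa rpq$. So the lower bound applies even if the only protected query is the total count of a key that is present in every instance.

For OR, the restriction to $p<1/2$ is necessary. When $p\ge1/2$ and the seeds are independent, $1-(1-1/p)^{|A\cap R|}$ is unbiased and lies in $[0,2]$.

## 5. SIGNED ESTIMATES

When many per-key estimates are added, negative terms may be acceptable. We now determine what they gain. Throughout this section $p<1/2$ is fixed, and constants may depend on $p$ and $k$. Put
$$\gamma=q/p>1,\qquad \alpha=1-1/\gamma,\qquad L=\ln(1/\lambda(p)).$$
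Since $\lambda(p)\le p+p^2<3/4$, the quantity $L$ is bounded away from 0.

THEOREM 5.1. *For each of the classes $\mathcal I_k$ and $\mathcal C_\kappa$, the smallest cost of an unbiased estimator of OR, over all designs in the class, is $\Theta(e^{\alpha L}/L)$.*

For nonnegative estimators, the corresponding cost is $\Theta(e^L)$.

### 5.1 The estimator

We let typical outcomes supply a slightly biased estimate, and use the rare outcomes with $R=[r]$ only to remove the bias. The following decomposition is derived in Appendix A.

LEMMA 5.1. *For every $T>0$ there are real sequences $a(n)$ and $b(n)$ such that, for all integers $n\ge0$,*
$$\mathsf E[a(\mathrm{Bin}(n,p))]+b(n)=\mathbf 1[n=0],\qquad |a(n)|\le\frac{Ce^{(\gamma-1)T}}{\sqrt T},\qquad |b(n)|\le\frac{Ce^{-T}}{\sqrt T}.$$

Toss a fair coin as part of $\omega$. On heads use independent seeds, and on tails use the design of Theorem 3.1. This mixture remains in the class. Let $\mathcal E$ be the event that the coin shows tails and $R=[r]$, so that $\mathrm{PR}[\mathcal E]\ge ce^{-L}$. With $N=|A\cap R|$, the estimator is:

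| Outcome | Estimate |
|---|---|
| heads | $2(a(0)-a(N))$ |
| $\mathcal E$ | $(b(0)-b(N))/\mathrm{PR}[\mathcal E]$ |
| otherwise | $0$ |

Since $a(0)+b(0)=1$, its mean is $1-\mathbf 1[A=\emptyset]$. It vanishes when $N=0$, so keys that appear in no sample need not be enumerated.

**Variance.** The cost is at most $C(e^{2(\gamma-1)T}+e^{L-2T})/T$. Taking $T=L/(2\gamma)$ gives $Ce^{\alpha L}/L$, which is the upper bound of Theorem 5.1.

**Maximum.** Under weight-oblivious sampling of real data, apply the estimator to the set $\{i:v_i>x\}$ and integrate over $x>0$. The integrand vanishes for $x\ge\max(\mathbf v)$, and the result is unbiased for $\max(\mathbf v)$. By Minkowski's inequality, its second moment is at most $C\max(\mathbf v)^2e^{\alpha L}/L$.

### 5.2 Optimality

Fix a design in the class and an unbiased estimator $\hat f$ of OR with cost $M$. Since $M\ge1$, we may assume that $L$ exceeds a large constant. Since $L\le C\ln(1+r)$, we may then also assume that $rp\ge1$ and $r\ge4L^4$. Let $\hat h=1-\hat f$. Its second moment is at most $2M$ on all data.

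**A distribution on the data.** Let $\beta=r/L$. Draw $\theta\in[0,1]$ with density $\beta(1-\theta)^{\beta-1}$. Given $\theta$, draw the entries of $\mathbf v$ as independent bits of mean $\theta$. All of this is independent of $\omega$.

The orthogonal polynomials of $\theta$ are the Jacobi polynomials [19, Chapter IV]
$$P_j(\theta)=\frac{(1-\theta)^{1-\beta}}{j!}\frac{d^j}{d\theta^j}\big[\theta^j(1-\theta)^{\beta-1+j}\big],\qquad \mathsf E[P_j^2]=\frac\beta{2j+\beta}\le1 .$$
Define
$$\Lambda_j(m)=\prod_{i=0}^{j-1}\frac{m-i}{m+\beta+1+i},$$
which is 0 for integers $0\le m<j$. Unbiasedness and $j$ integrations by parts give
$$\mathsf E[\hat hP_j(\theta)]=\mathsf E[(1-\theta)^rP_j(\theta)]=\frac{\beta}{r+\beta}\Lambda_j(r)=\frac{\Lambda_j(r)}{L+1}. \tag{2}$$

**What the outcome reveals.** We use the known spectrum of the beta-binomial model [11], recalling its short proof. Let $N$ be $\mathrm{Bin}(m,\theta)$ given $\theta$. The operator $g\mapsto\mathsf E[\mathsf E[g(\theta)\mid N]\mid\theta]$ is self-adjoint, and
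$$\mathsf E[\theta^j\mid N]=\prod_{i=1}^j\frac{N+i}{m+\beta+i}.$$
So the operator maps $\theta^j$ to $\Lambda_j(m)\theta^j$ plus terms of lower degree. It follows that $P_j$ is an eigenfunction with eigenvalue $\Lambda_j(m)$.

Let $\psi_j$ be the conditional expectation of $P_j(\theta)$ given the outcome. Conditioning on $\omega$ and applying the above with $m=|R|$, we see that the $\psi_j$ are orthogonal and that $\mathsf E[\psi_j^2]\le\mathsf E[\Lambda_j(|R|)]$. Since $\hat h$ is a function of the outcome, $\mathsf E[\hat h\psi_j]$ is given by (2). Bessel's inequality yields
$$2M\ge\frac1{(L+1)^2}\sum_{j\in J}\frac{\Lambda_j(r)^2}{\mathsf E[\Lambda_j(|R|)]}, \tag{3}$$
where we take $J$ to be the set of integers in $[L^2/\gamma,\,L^2/\gamma+L]$.

**Bounding the terms.** For $j\in J$ we have $j\le2L^2$ and $j^2\le r$. Therefore
$$\Lambda_j(r)\ge\Big(1+\frac1L\Big)^{-j}\Big(\frac{r-j}{r+j}\Big)^j\ge ce^{-L/\gamma}. \tag{4}$$
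With $s=\max\{p,|R|/r\}$, we also have
$$\Lambda_j(|R|)\le\Big(1+\frac1{sL}\Big)^{-j}\le Ce^{-L/(\gamma s)}=Ce^{-L/\gamma}e^{-L\chi(s)},\qquad \chi(s)=\frac{1-s}{\gamma s}. \tag{5}$$
On $[p,1]$ the function $\chi$ decreases from 1 to 0, with $|\chi'|\le1/(pq)$ and $\chi(1/2)=1/\gamma$. We split $\mathsf E[e^{-L\chi(s)}]$ into three parts.

- Where $s\le p+1/L$, the integrand is at most $Ce^{-L}$.
- Where $p+1/L<s\le1/2$, the integrand is at most $e^{-L/\gamma}$. By Lemma 4.2 this event has probability at most $CL^ke^{-L}$, so it contributes at most $Ce^{-L}$.
- Where $s>1/2$, the integrand is at most 1. By Lemma 4.2 this event has probability at most $Ce^{-L}$.

By (5), $\mathsf E[\Lambda_j(|R|)]\le Ce^{-L/\gamma-L}$. With (4), each term of the sum in (3) is at least $ce^{\alpha L}$. There are at least $L-1$ terms, so $M\ge ce^{\alpha L}/L$. This completes the proof of Theorem 5.1. □

## 6. UNBOUNDED SEQUENCES: ALL WINDOWS

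So far the design has depended on $r$. When the instances are time periods $0,1,2,\dots$, a query may concern any *window* of consecutive instances, chosen after the samples are taken. We seek one pairwise independent seed sequence that serves all windows at all rates. The benchmark for a window of length $w$ is the cost $\Theta(1/p^2+w/p)$ of nonnegative estimation under a design built for that window alone.

### 6.1 The construction

We use linear hashing with a random matrix whose leading columns vanish unusually often. The next lemma chooses the pivot positions of this matrix. We write $x_+=\max\{x,0\}$.

LEMMA 6.1. *Let $m\ge3$ and $t=2^{-m}$. There is a random set $P$ of $m$ positive integers such that $Z_h=2^{-|P\cap[h]|}$ satisfies, for all $h\ge0$,*
$$\mathsf E[Z_h]=t+(1-t)2^{-h},\qquad \mathrm{PR}[Z_h=1]\ge\min\Big\{t,\frac{2^{-h}}{16m}\Big\}.$$

PROOF. Let $\epsilon=1/(16m)$. For $d\ge m-1$, take $P=\{d+1,\dots,d+m\}$ with probability $\nu_d$, where
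$$\nu_{m-1}=(1-\epsilon)t,\qquad \nu_d=\epsilon2^{-d-1}\quad(d\ge m).$$
These probabilities sum to $t$, and they already give the bound on $\mathrm{PR}[Z_h=1]$.

For $h\ge m-1$, define
$$y_h=1-t-2^h\sum_{d\ge m-1}\nu_d\big(2^{-(h-d)_+}-t\big)_+=1-t-y'_h-y''_h,$$
where $y'_h$ is the contribution of $d=m-1$ and $y''_h$ is the rest. We have $y'_h=(1-\epsilon)(\frac12-2^{h-2m})_+$. Hence $y'_h\le\frac12$ and $y'_h-y'_{h+1}\le\frac14$.

In $y''_h$, the terms with $d\ge h$ total at most $\epsilon$. There are at most $m-1$ other nonzero terms, each at most $\epsilon/2$. Thus $0\le y''_h\le\frac1{16}$. Since $t\le\frac18$,
$$\tfrac5{16}\le y_h\le1\qquad\text{and}\qquad y_{h+1}\le y_h+\tfrac5{16}\le2y_h .$$
So $\sigma_h=y_h/(2^ht)$ is nonincreasing and tends to 0. Also $y_{m-1}=(1-t)/2$, which gives $\sigma_{m-1}=1-t$. We can therefore complete the distribution by taking $P=[m-1]\cup\{d\}$ with probability $\sigma_{d-1}-\sigma_d$, for each $d\ge m$.

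For $h<m$, sets of the first kind have $Z_h=1$ and sets of the second kind have $Z_h=2^{-h}$, so $\mathsf E[Z_h]$ is as claimed. For $h\ge m$, the two kinds contribute $2^{-h}(1-t-y_h)$ and $t\sigma_h=2^{-h}y_h$ to $\mathsf E[Z_h-t]$. Their sum is $(1-t)2^{-h}$. □

THEOREM 6.1. *There is a pairwise independent sequence of uniform seeds such that, for every window $W$ and every $p\in(0,1]$,*
$$\frac1{\mathrm{PR}[\max_{i\in W}u_i\le p]}\le C\Big(\frac1{p^2}+\frac{|W|}p\log\frac2p\Big).$$
*The right side therefore bounds the relative variance of the HT estimator of any quantile over $W$ whose value has inclusion probability $p$.*

PROOF. Fix $m\ge3$ and $t=2^{-m}$, and draw $P$ from Lemma 6.1. Define a matrix $B$ over $\mathbb F_2$ with $m$ rows and columns $1,2,\dots$ as follows. Let $j=|P\cap[h]|$. If $h\in P$, column $h$ is the unit vector $e_j$. Otherwise it is an independent uniform element of the span of $e_1,\dots,e_j$.

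Let $x\ne0$ be a finitely supported vector whose last nonzero position is $h$. Given $P$, the probability that $Bx=0$ is 0 if $h\in P$, and is $Z_h$ otherwise. In both cases it equals $2Z_h-Z_{h-1}$. By Lemma 6.1,
$$\mathrm{PR}[Bx=0]=t. \tag{6}$$

Let $\xi$ be an independent infinite string of fair bits, read as a binary counter with the least significant digit first. Let $x_i=(\xi+i)\oplus\xi$, where $+$ is addition with carries and $\oplus$ is bitwise XOR. Almost surely the $x_i$ are distinct and finitely supported. Draw an independent uniform $z\in\mathbb F_2^m$, and let $X_i^{(m)}=1$ when $Bx_i=z$. These bits have mean $t$, and by (6) they are pairwise independent.

For a window of length $w$, choose $h$ with $2w\le2^h<4w$. With probability at least $1/2$, no carry leaves the first $h$ digits as the counter passes through the window. In that case the vectors $x_i$, $i\in W$, differ only in those digits. If also $Z_h=1$, then the first $h$ columns of $B$ are zero, and $Bx_i$ is constant on $W$. Thus
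$$\mathrm{PR}[X^{(m)}_i=1\ \ \forall i\in W]\ge\frac t2\min\Big\{t,\frac1{64mw}\Big\}.$$
Now apply Lemma 3.1. The statement about quantiles follows as in Corollary 3.1. □

### 6.2 The logarithm is necessary

The reason is that windows of about $\log(1/p)$ different lengths all contribute to the variance of the same sum.

THEOREM 6.2. *Let $p\le1/8$. For every pairwise independent seed sequence, there are arbitrarily long windows $W$ over which every nonnegative unbiased estimator of any quantile has cost at least $c\,\frac{|W|}{p}\log\frac1p$.*

PROOF. Let $D=\lfloor\log_2(1/p)\rfloor-2$, so that $D\ge\frac14\log_2(1/p)$. Let $n$ be a large power of two. By a *block* we mean a dyadic subinterval of $\{0,\dots,n-1\}$ of length $n2^{-j}$, where $0\le j<D$. Every block has length at least $8np$. Call a block $W$ *dense* if $|R\cap W|\ge|W|/4$. Let $N=|R\cap\{0,\dots,n-1\}|$.

The maximal dense blocks are disjoint, so their lengths sum to at most $4N$. The squared lengths of the blocks contained in a block $W$ sum to at most $2|W|^2$. If some block is dense, then $N\ge2np$, and so $N\le2(N-np)$. Hence, in all cases,
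$$\sum_{W\text{ dense}}|W|^2\le128(N-np)^2 .$$
By pairwise independence,
$$\sum_W|W|^2\,\mathrm{PR}[W\text{ dense}]\le128np .$$
Since $\sum_W|W|=Dn$, some block has $\mathrm{PR}[W\text{ dense}]\le128p/(D|W|)$. Apply Lemma 4.1 to this block with $s=1/4$, fixing the data outside it. The cost is at least $D|W|/(2048p)$. □

## 7. APPLICATIONS TO SUM AGGREGATES

We draw the seed vectors of different keys independently. Each instance then holds an ordinary Poisson sample, and the variances of the per-key estimates add.

### 7.1 Distinct count

Suppose that there are $n$ distinct keys, and that we want a coefficient of variation of at most $\varepsilon$ from a sum of unbiased per-key estimates. With independent seeds, Lemma 2.1 shows that a worst-case guarantee requires
$$p\ge\tfrac14(1+\varepsilon^2n)^{-1/r}.$$
With the pairwise independent design of Theorem 3.1, it suffices that
$$p\ge C\max\Big\{\frac1{\varepsilon\sqrt n},\frac r{\varepsilon^2n}\Big\}.$$

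For example, take $n=10^9$, $r=30$ and $\varepsilon=1\%$. Independent seeds require a rate above 17%. The linear hash from the proof of Theorem 3.1, used at the single rate $1/256$, has cost $256^2<\varepsilon^2n$. A rate below 0.4% is therefore enough.

### 7.2 Max dominance

Consider the sum over keys of $\max(\mathbf v)$ under PPS sampling with threshold $\tau$, and take a key with $a=\max(\mathbf v)\in(0,\tau)$. With independent seeds, its HT estimate has second moment $a^2(\tau/a)^r$. With the pairwise independent design, Corollary 3.1 gives $O(\tau^2+r\tau a)$. Any two instances still have the joint distribution of independent samples. So the two-instance estimators of [7] apply to the same samples with unchanged variance.

## Related work

The model, the role of known seeds, and the conflict that we quantify come from [7]. Coordination goes back to survey sampling [4]. Estimators for coordinated weighted samples are developed in [9, 8, 6]. Aronow and Lopatto [1] optimize the design and the unbiased estimator jointly for a linear query, the population total.

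At a single rate, the largest probability that $k$-wise independent bits are all 1 is well studied [3, 2, 14]. Those results determine the best cost of the estimator that waits for all entries, and we use them in Theorem 3.1. They do not bound estimators that use partial information, and they do not treat all rates or all windows at once.

The ratio $q/p$ behind Theorem 5.1 is familiar from *biased* estimation under *independent* sampling. It governs lossy population recovery, as shown by Polyanskiy, Suresh and Wu [15] following Moitra and Saks [13] (see also [10]), and it governs the distinct elements problem [16]. Our Lemma 5.1 is an explicit form of the three-lines argument of [15]. Removing a bias by a rare, accurate evaluation is a standard device in simulation [17].

## Conclusion

Most of the price of independent sampling comes from independence beyond pairs, which the variance of a sum never uses. Giving it up reduces the worst-case variance of quantile estimates from exponential to linear in the number of instances. For nonnegative estimators at low rates, any further gain must be paid for proportionally by decomposable queries.

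Our optimality statements concern worst-case data, and we did not optimize the constants. We leave open the extension to bottom-$k$ samples, the case of independence growing with $r$, and the signed cost of quantiles other than the maximum.

## APPENDIX

## A. PROOF OF LEMMA 5.1

Define
$$z(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad w(\zeta)=1-\frac{1-z(\zeta)}p,\qquad \Psi(\zeta)=\frac{\zeta(\gamma-\zeta)}{(\gamma-1)(\zeta-1)}e^{(\zeta-1)^2}.$$
Consider $z(\zeta)^ne^{T(\zeta-1)}\Psi(\zeta)$ in the strip $0\le\mathrm{Re}\,\zeta\le\gamma$. It decays like a Gaussian in $\mathrm{Im}\,\zeta$. Its only possible pole is at $\zeta=1$, where the residue is $\mathbf 1[n=0]$. Put
$$a(n)=\frac{e^{(\gamma-1)T}}{2\pi}\int_{\mathbb R}w(\gamma+iy)^ne^{iTy}\Psi(\gamma+iy)\,dy,$$
$$b(n)=-\frac{e^{-T}}{2\pi}\int_{\mathbb R}z(iy)^ne^{iTy}\Psi(iy)\,dy .$$
Both are real, by conjugate symmetry. Since $\mathsf E[w^{\mathrm{Bin}(n,p)}]=(q+pw)^n=z^n$, the residue theorem gives the identity in the lemma.

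It remains to bound the integrals. Using $\gamma+1=1/p$, we find
$$z(iy)=-e^{-2i\arctan y},\qquad w(\gamma+iy)=-e^{-2i\arctan(py)} .$$
Up to sign, both integrals therefore have the form $\int g(y)e^{i\phi(y)}dy$, where
$$\phi(y)=Ty-2n\arctan(\sigma y),\qquad \sigma\in\{1,p\}.$$
Here $g$ is a Schwartz function that depends on neither $n$ nor $T$, and $g(0)=0$ because $\Psi(0)=\Psi(\gamma)=0$. We must show that such an integral is $O(T^{-1/2})$, uniformly in $n$. This is immediate for $T\le1$, so assume that $T>1$.

We use van der Corput's estimates [18, Chapter VIII, §1.2]. On an interval $I$, let $V=\sup_I|g|+\int_I|g'|$. If $\phi'$ is monotone and $|\phi'|\ge\eta$ on $I$, the integral over $I$ is $O(V/\eta)$. If $|\phi''|\ge\eta$ on $I$, it is $O(V/\sqrt\eta)$.

**Case $n\le T/4$.** Here $\phi'(y)=T-2n\sigma/(1+\sigma^2y^2)\ge T/2$, and $\phi'$ is monotone on each half-line. The integral is $O(1/T)$.

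**Case $n>T/4$.** For $j\in\mathbb Z$, consider the two intervals $2^j\le|y|\le2^{j+1}$. On each of them,
$$|\phi''(y)|=\frac{4n\sigma^3|y|}{(1+\sigma^2y^2)^2}\ge cT\min\{2^j,2^{-3j}\},\qquad V\le C\min\{2^j,2^{-2j}\}.$$
The bound on $V$ uses $g(0)=0$ when $j<0$, and the decay of $g$ when $j\ge0$. The two intervals thus contribute $O(T^{-1/2}2^{-|j|/2})$. Summing over $j$ gives $O(T^{-1/2})$. □
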